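# Generic Uniqueness for Linear Systems with a Canonical Polyadic Decomposition Constrained Solution: A Proof by Counting Monomials

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An underdetermined linear system can have a unique solution when that solution is required to be a tensor of low rank. Boussé, Vervliet, Domanov, Debals, and De Lathauwer gave the following condition. A fixed real or complex $I_1\times\cdots\times I_N$ tensor of rank at most $R$ is determined, among all such tensors, by $(I_1+\cdots+I_N-N+1)R+1$ generic linear equations. The earlier proofs known to us rest on the dimension theory of algebraic varieties or on covering arguments. In this paper we give a short proof that consists of one matrix identity and one count of monomials. It needs only two facts: a linear map to a space of smaller dimension has a nonzero null vector, and a nonzero polynomial is nonzero almost everywhere. The proof also shows that, for the fixed tensor, all exceptional coefficient matrices are zeros of one nonzero polynomial.

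KEY WORDS: linear systems; higher-order tensor; canonical polyadic decomposition; generic uniqueness; algebraic dependence

## 1. INTRODUCTION

Large arrays of data can often be described by few parameters, and the canonical polyadic decomposition (CPD) is one of the standard ways to do so [1]. When the unknown vector of a linear system has such a description, one expects the number of parameters, rather than the length of the vector, to decide how many equations are needed. Boussé et al. [2] studied systems of the form

$$\mathbf{A}\mathbf{x}=\mathbf{b}\quad\text{with}\quad \mathbf{x}=\operatorname{vec}(\text{CPD}),$$

which they call LS-CPDs. Their main theoretical result [2, Lemma 1] concerns a fixed tensor whose CPD has $d$ parameters after compensating for scaling. It states that $d+1$ generic equations determine this tensor.

Statements of this type have been proved along two lines. The first is algebraic geometry. The argument in [2] passes to the Zariski closure of the tensors of rank at most $R$, bounds its dimension, and invokes a theorem on intersections with generic planes. Rong, Wang, and Xu [3] compute the dimension of an incidence variety, and Breiding et al. [4] use Noether normalization. The simplest published argument that we know is due to Gesmundo, Grosdos, and Uschmajew [5]. They cut a variety by one hyperplane at a time, show that each cut lowers the dimension of every irreducible component that is not a point, and separate the remaining points with a last equation. To obtain the bound of [2] from this, one must still show that the variety of low-rank tensors has dimension at most $d$.

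The second line is analytic. Eldar, Needell, and Plan [6] treat manifolds by means of $\varepsilon$-nets and small-ball probabilities, and Riegler, Stotz, and Bölcskei [7] treat sets of small Minkowski dimension. For nonlinear inverse problems, Alberti, Sanna, and Santacesaria [8] solve locally for some coordinates of the random input, bound the Hausdorff dimension of the resulting set, and average over the other coordinates. Several of these results cover more general models or measurements than the LS-CPD considered here.

In this paper, we prove the result of [2] with linear algebra. A second solution makes one column of $\mathbf{A}$ redundant. We express this by a polynomial formula for $\mathbf{A}$, and a count of monomials then yields a nonzero polynomial that vanishes on every matrix given by the formula. The proof involves no varieties, charts, nets, or limits, and no notion of dimension other than that of a vector space.

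Both ingredients have predecessors. The parameter count behind the redundant column is the usual one for incidence varieties, as in [3], and solving for some of the random coordinates is the mechanism of [8]. Counting monomials is the classical way to show that $s+1$ polynomials in $s$ variables are algebraically dependent; for this theorem, see Perron [9]. Our contribution is to carry out the elimination without division and to handle the scaling ambiguity of the CPD on the exponents, so that a single count does all the work. To our knowledge, this proof has not appeared before.

We close the introduction with notation and one standard fact. Section 2 contains the theorem and its complete proof. Section 3 gives two complements that the proof does not need, and Section 4 concludes.

### 1.1. Notation and definitions

We follow the notation of [2]. The field $\mathbb{K}$ is $\mathbb{R}$ or $\mathbb{C}$, and polynomials have coefficients in $\mathbb{K}$. We write $\mathbf{x}$ for a vector, $\mathbf{A}$ for a matrix, and $\mathcal{X}$ for a tensor. The $j$th column of $\mathbf{C}$ is $\mathbf{c}_j$, and $\mathbf{e}_k$ is the $k$th standard basis vector. The vector $\operatorname{vec}(\mathcal{X})$ lists the entries of $\mathcal{X}$ in a fixed order.

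**Definition 1.** For factor matrices $\mathbf{U}^{(n)}\in\mathbb{K}^{I_n\times R}$, $1\le n\le N$, with columns $\mathbf{u}^{(n)}_r$, the tensor $[\![\mathbf{U}^{(1)},\ldots,\mathbf{U}^{(N)}]\!]$ has entries

$$\sum_{r=1}^{R}u^{(1)}_{i_1r}\,u^{(2)}_{i_2r}\cdots u^{(N)}_{i_Nr}. \tag{1}$$

A tensor has *rank at most $R$* if it can be written in this way. Zero columns are allowed.

**Definition 2.** A property holds for *generic* $\mathbf{A}\in\mathbb{K}^{M\times K}$ if it fails only on a set of Lebesgue measure zero, where $\mathbb{C}$ is identified with $\mathbb{R}^2$.

Such a property holds with probability one whenever the entries of $\mathbf{A}$ have a joint density, for instance when they are drawn independently from absolutely continuous distributions.

### 1.2. Prerequisites

The zero set of a nonzero polynomial on $\mathbb{K}^L$ has measure zero. Indeed, for $L=1$ the set is finite. For $L>1$, expand the polynomial in powers of the last variable. By induction, its leading coefficient is nonzero for almost all values of the other variables. For those values there are only finitely many roots, and Fubini's theorem gives the claim.

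## 2. LINEAR SYSTEMS WITH A CPD CONSTRAINED SOLUTION

We first fix the problem in Subsection 2.1. We then state and prove the uniqueness theorem in Subsection 2.2.

### 2.1. Definition

Let $N,R,I_1,\ldots,I_N$ be positive integers, and set

$$K=I_1\cdots I_N,\qquad d=(I_1+\cdots+I_N-N+1)R.$$

Given $\mathbf{A}\in\mathbb{K}^{M\times K}$ and $\mathbf{b}\in\mathbb{K}^M$, the LS-CPD problem asks for a vector $\mathbf{x}$ such that

$$\mathbf{A}\mathbf{x}=\mathbf{b}\quad\text{with}\quad\mathbf{x}=\operatorname{vec}\big([\![\mathbf{U}^{(1)},\ldots,\mathbf{U}^{(N)}]\!]\big) \tag{2}$$

for some $\mathbf{U}^{(n)}\in\mathbb{K}^{I_n\times R}$. As in [2], uniqueness refers to $\mathbf{x}$ and not to the factor matrices.

### 2.2. Generic uniqueness

The last sentence of the following theorem is [2, Lemma 1]. The tensor $\mathcal{X}_0$ is fixed before $\mathbf{A}$ is drawn, but it need not be generic.

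**Theorem 1.** *Let $\mathcal{X}_0\in\mathbb{K}^{I_1\times\cdots\times I_N}$ have rank at most $R$, let $\mathbf{x}_0=\operatorname{vec}(\mathcal{X}_0)$, and let $M\ge d+1$. There is a nonzero polynomial $p$ on $\mathbb{K}^{M\times K}$, depending on $\mathcal{X}_0$, such that $\mathbf{x}_0$ is the only solution of (2) with $\mathbf{b}=\mathbf{A}\mathbf{x}_0$ whenever $p(\mathbf{A})\neq0$. In particular, $\mathbf{x}_0$ is the only solution for generic $\mathbf{A}$.*

*Proof*

*Step 1: eliminating a column.* For $1\le k\le K$, a vector $\mathbf{y}$ of length $K$, and an $M\times K$ matrix $\mathbf{C}$, define

$$\mathbf{F}_k(\mathbf{y},\mathbf{C})=y_k\mathbf{C}-\mathbf{C}\mathbf{y}\,\mathbf{e}_k^{\mathrm T}.$$

Column $j\ne k$ of this matrix is $y_k\mathbf{c}_j$, and column $k$ is $-\sum_{j\ne k}y_j\mathbf{c}_j$. Hence $\mathbf{c}_k$ does not occur. Direct substitution gives

$$\mathbf{A}=\mathbf{F}_k(\mathbf{y},\mathbf{A}/y_k)\qquad\text{if }\mathbf{A}\mathbf{y}=\mathbf{0}\text{ and }y_k\neq0. \tag{3}$$

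*Step 2: counting monomials.* Fix $k$. Regard the entries of $\mathbf{U}^{(1)},\ldots,\mathbf{U}^{(N)}$ and of the columns $\mathbf{c}_j$, $j\neq k$, as variables, and put

$$\mathbf{G}_k=\mathbf{F}_k\big(\operatorname{vec}([\![\mathbf{U}^{(1)},\ldots,\mathbf{U}^{(N)}]\!])-\mathbf{x}_0,\ \mathbf{C}\big).$$

Let $L=MK$ and $D=L!$. The polynomials $q$ of degree at most $D$ in the $L$ entries of an $M\times K$ matrix form a vector space of dimension

$$\frac{(D+1)(D+2)\cdots(D+L)}{L!}\ \ge\ \frac{(D+1)^L}{D}\ >\ (D+1)^{L-1}. \tag{4}$$

By (1), every monomial in an entry of $\mathbf{G}_k$ has the form $c_{mj}$ or $c_{mj}u^{(1)}_{i_1r}\cdots u^{(N)}_{i_Nr}$. Every monomial in $q(\mathbf{G}_k)$ is a product of at most $D$ of these. Its exponents therefore lie in $\{0,\ldots,D\}$, and for each $r$ it has the same total degree in each of $\mathbf{u}^{(1)}_r,\ldots,\mathbf{u}^{(N)}_r$. So the exponents of the $(N-1)R$ variables $u^{(n)}_{1r}$ with $n\ge2$ are determined by those of the other variables. The number of other variables is

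$$(I_1+\cdots+I_N)R-(N-1)R+M(K-1)=d+L-M\le L-1.$$

All the polynomials $q(\mathbf{G}_k)$ thus lie in the span of at most $(D+1)^{L-1}$ fixed monomials. By (4), the linear map $q\mapsto q(\mathbf{G}_k)$ has a nonzero null vector $p_k$. In other words,

$$p_k\big(\mathbf{F}_k(\mathbf{x}-\mathbf{x}_0,\mathbf{C})\big)=0 \tag{5}$$

for every $\mathbf{C}$ and every vectorized tensor $\mathbf{x}$ of rank at most $R$.

*Step 3: conclusion.* Let $p=p_1\cdots p_K$, which is a nonzero polynomial. Suppose that (2) has a solution $\mathbf{x}\ne\mathbf{x}_0$. Then $\mathbf{y}=\mathbf{x}-\mathbf{x}_0$ satisfies $\mathbf{A}\mathbf{y}=\mathbf{0}$, and $y_k\neq0$ for some $k$. By (3) and (5), $p_k(\mathbf{A})=0$, so $p(\mathbf{A})=0$. The zero set of $p$ has measure zero by Subsection 1.2. $\square$

## 3. COMPLEMENTS

Subsection 3.1 extends the conclusion to the Zariski closure used in [2]. Subsection 3.2 shows by an example that $d$ equations do not always suffice.

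### 3.1. Limits of low-rank tensors

Let $V\subseteq\mathbb{K}^K$ be the common zero set of all polynomials that vanish on the vectorized tensors of rank at most $R$. By continuity, $V$ contains every limit of such tensors, including limits of higher rank.

**Corollary 1.** *With the assumptions and the polynomial $p$ of Theorem 1, if $p(\mathbf{A})\ne0$, then $\mathbf{x}_0$ is the only $\mathbf{x}\in V$ with $\mathbf{A}\mathbf{x}=\mathbf{A}\mathbf{x}_0$.*

*Proof*

For fixed $\mathbf{C}$, the left-hand side of (5) is a polynomial in $\mathbf{x}$. Hence (5) holds for all $\mathbf{x}\in V$, and Step 3 applies unchanged. $\square$

### 3.2. The additional equation

Take $N=2$, $I_1=I_2=2$, and $R=1$, so that $K=4$ and $d=3$. Let $M=3$ and $\mathbf{X}_0=\mathbf{e}_1\mathbf{e}_1^{\mathrm T}$. The signed $3\times3$ minors of $\mathbf{A}$ form a null vector $\operatorname{vec}(\mathbf{Z})$ of $\mathbf{A}$, and

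$$\det(\mathbf{X}_0+\lambda\mathbf{Z})=\lambda\,(z_{22}+\lambda\det\mathbf{Z}).$$

The product $z_{22}\det\mathbf{Z}$ is a polynomial in $\mathbf{A}$. It is not the zero polynomial, because $\mathbf{Z}$ is a nonzero multiple of the identity when the null space of $\mathbf{A}$ is spanned by the vectorized identity. For generic $\mathbf{A}$, the value $\lambda=-z_{22}/\det\mathbf{Z}$ therefore gives a second solution of rank at most one, over $\mathbb{R}$ as well as over $\mathbb{C}$.

Thus $d+1$ cannot be replaced by $d$ in Theorem 1, although fewer equations suffice for some sizes and ranks. Examples of the same phenomenon for other varieties are given in [5].

## 4. CONCLUSION AND FUTURE RESEARCH

We proved that $(I_1+\cdots+I_N-N+1)R+1$ generic linear equations determine any fixed real or complex tensor of rank at most $R$ among all tensors of rank at most $R$. After one column of the coefficient matrix is eliminated, the claim reduces to the existence of a nonzero solution of a homogeneous linear system with more unknowns than equations.

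The degree $D$ was chosen to keep the count short, and the resulting polynomial is far too large to serve as a numerical test. It would be useful to find uniqueness certificates that are cheap to evaluate for a given coefficient matrix. Another question is whether an equally short count covers the structured coefficient matrices treated in [5].
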